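# A short convergence proof for a splitting iteration for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mollahasani and Beik proved that their iteration for $\mathcal Ax-|x|=b$, built on a splitting $\mathcal A=M-N$, converges from every initial guess when $\|M^{-1}\|+\|M^{-1}N\|<1$ and its parameter lies in an explicit interval. We prove this theorem in full, with an error bound, from the triangle inequality and one induction. No eigenvalues or case distinctions are needed. We also show that no larger set of parameters can be guaranteed from these two norms alone.

*Keywords:* absolute value equation; matrix splitting; two-step iteration; convergence

*MSC 2020:* 65F10, 65H10, 15A69

## 1. Introduction

The subject of this note is the absolute value equation (AVE)

$$\mathcal Ax-|x|=b, \tag{1.1}$$

where $\mathcal A\in\mathbb R^{t\times t}$, $b\in\mathbb R^t$, and $|x|$ is taken componentwise. Such equations are closely tied to linear complementarity problems, see [4]. The matrix $\mathcal A$ may have the tensor product form $I_l\otimes I_n\otimes A+I_l\otimes B\otimes I_m+C\otimes I_n\otimes I_m$ studied in [5], but no structure is required.

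Given a splitting $\mathcal A=M-N$ with $M$ invertible and a real parameter $\tau$, Mollahasani and Beik [5] introduced the scheme

$$\begin{cases}x^{(k+1)}=M^{-1}(Nx^{(k)}+y^{(k)}+b),\\ y^{(k+1)}=\tau|x^{(k+1)}|+(1-\tau)|x^{(k)}|,\end{cases}\qquad y^{(0)}=|x^{(0)}|. \tag{1.2}$$

The choice $M=\mathcal A$ gives the method of Shams et al. [8], and the further choice $\tau=1$ gives the Picard iteration [7]. Write $\nu=\|M^{-1}\|$ and $\omega=\|M^{-1}N\|$. The main result of [5], Theorem 3.2, states that (1.2) converges to the unique solution of (1.1) for every $x^{(0)}$ if

$$\nu+\omega<1\quad\text{and}\quad \tau\in\mathcal I:=\Big(\frac{\omega+\nu-1}{2\nu},\ \frac{1+\nu-\omega}{2\nu}\Big). \tag{1.3}$$

The proof in [5], which is the only earlier proof of the full statement known to us, couples the errors in $x$ and $y$ through a nonnegative $2\times2$ matrix. It derives a quadratic equation for the eigenvalues, applies a root location criterion from [9], and checks three ranges of $\tau$ separately. Convergence then follows from the spectral radius criterion for matrix powers. The same technique is used for related schemes by Li et al. [2], Theorem 1, and by Liu et al. [3], Theorem 3.1.

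We instead eliminate $y$ and compare each error with the larger of the two preceding ones. Both devices are known. The auxiliary variable is eliminated in [2], Section 2, in order to identify a momentum method as a special case of a block scheme. The induction we use is the classical one for multistep contractions, see Prešić [6] and Ćirić and Prešić [1], and we carry it out in full. Our observation is that the two conditions in (1.3) together say exactly that the resulting contraction constant is less than one.

Section 2 contains two short arguments concerning solvability, neither of which is needed to prove the theorem as stated in [5]. Section 3 gives the convergence proof and extends it to sufficiently accurate inner solves. Section 4 shows by examples that $\mathcal I$ cannot be enlarged, and Section 5 concludes.

**Notations.** By $\|\cdot\|$ we mean the Euclidean norm or the induced matrix norm. Comparing components gives

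$$\big\||u|-|v|\big\|\leqslant\|u-v\|. \tag{1.4}$$

For a real square matrix $W$, put $H(W)=\frac12(W+W^\top)$ and $S(W)=\frac12(W-W^\top)$. We call $W$ positive definite if $H(W)$ is. The symbols $\lambda_{\min}$ and $\sigma_{\min}$ denote the smallest eigenvalue and singular value.

## 2. Solvability of AVEs

Unique solvability is a hypothesis of [5], Theorem 3.2. It is known to follow from $\nu+\omega<1$, see for instance [2], Corollary 3. We recall the reason.

**Proposition 2.1.** *If $\nu+\omega<1$, then* (1.1) *has exactly one solution.*

*Proof.* The solutions are the fixed points of $x\mapsto M^{-1}(Nx+|x|+b)$. By (1.4), this map is a contraction of $\mathbb R^t$ with constant $\omega+\nu$, so Banach's fixed point theorem applies. $\square$

For matrices with tensor product structure, one of the solvability tests in [5] rests on the following estimate, which is Theorem 2.5 there. It also follows from the triangle inequality, by the standard perturbation argument for singular values. The assumption in [5] that the right-hand side is positive is not needed.

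**Proposition 2.2.** *If $A$ and $B$ are real square matrices and $A\otimes B$ is positive definite, then*

$$\lambda_{\min}(H(A\otimes B))\geqslant\sigma_{\min}(A)\sigma_{\min}(B)-\|H(A)\|\|S(B)\|-\|S(A)\|\|H(B)\|.$$

*Proof.* Let $W=A\otimes B$, and let $u$ be a unit eigenvector of $H(W)$ for its smallest eigenvalue $\lambda>0$. Then

$$\lambda=\|H(W)u\|=\|Wu-S(W)u\|\geqslant\sigma_{\min}(W)-\|S(W)\|.$$

Now use $S(W)=H(A)\otimes S(B)+S(A)\otimes H(B)$ and the multiplicativity of $\sigma_{\min}$ and $\|\cdot\|$ over Kronecker products. $\square$

## 3. The iterative method and its convergence

### 3.1. The main theorem

**Theorem 3.1.** *Let $\mathcal A=M-N$ with $M$ invertible, assume* (1.3), *and let $x^*$ be the solution of* (1.1). *Then*

$$q:=\omega+\nu(|\tau|+|1-\tau|)<1,$$

*and for every initial guess the iterates* (1.2) *satisfy*

$$\|x^{(k)}-x^*\|\leqslant q^{k/2}\|x^{(0)}-x^*\|,\qquad k\geqslant0. \tag{3.1}$$

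*In particular, $x^{(k)}\to x^*$ and $y^{(k)}\to|x^*|$.*

*Proof.* The condition $\tau\in\mathcal I$ means $\omega+\nu|2\tau-1|<1$. Since $|\tau|+|1-\tau|=\max\{1,|2\tau-1|\}$, assumption (1.3) is equivalent to $q<1$. Also $q\geqslant\nu>0$.

Set $x^{(-1)}=x^{(0)}$, so that $y^{(k)}=\tau|x^{(k)}|+(1-\tau)|x^{(k-1)}|$ for all $k\geqslant0$. Subtracting $x^*=M^{-1}(Nx^*+|x^*|+b)$ from the first line of (1.2) gives

$$x^{(k+1)}-x^*=M^{-1}N(x^{(k)}-x^*)+M^{-1}\big[\tau(|x^{(k)}|-|x^*|)+(1-\tau)(|x^{(k-1)}|-|x^*|)\big]. \tag{3.2}$$

By (1.4), the errors $e_k=\|x^{(k)}-x^*\|$ therefore obey

$$e_{k+1}\leqslant(\omega+\nu|\tau|)e_k+\nu|1-\tau|e_{k-1}\leqslant q\max\{e_k,e_{k-1}\}. \tag{3.3}$$

The bound $e_k\leqslant q^{k/2}e_0$ holds for $k=-1$ and $k=0$. If it holds for $k-1$ and $k$, then $e_{k+1}\leqslant q\cdot q^{(k-1)/2}e_0=q^{(k+1)/2}e_0$. $\square$

**Remark 3.2.** The convergence rate implicit in [5] is retained. Put $\alpha=\omega+\nu|\tau|$ and $\beta=\nu|1-\tau|$. The spectral radius of the comparison matrix in [5] is the positive root $r$ of $r^2=\alpha r+\beta$, and $r<1$ because $\alpha+\beta=q<1$. Since $\alpha r^k+\beta r^{k-1}=r^{k+1}$, the same induction applied to the first inequality in (3.3) yields $e_k\leqslant r^ke_0$.

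### 3.2. Inexact implementation

The computations in [5] solve the systems with matrix $M$ only approximately, and the analysis of this variant is left there for later work. With a relative residual tolerance $\eta\geqslant0$, the first line of (1.2) becomes

$$x^{(k+1)}=x^{(k)}+z^{(k)},\qquad \|Mz^{(k)}-f^{(k)}\|\leqslant\eta\|f^{(k)}\|,\qquad f^{(k)}=b+y^{(k)}-\mathcal Ax^{(k)}. \tag{3.4}$$

This adds one term to the proof above.

**Proposition 3.3.** *Assume* (1.3) *and put $\theta=|\tau|+|1-\tau|$. If $q_\eta:=q+\eta\nu(\theta+\|\mathcal A\|)<1$, then the iterates computed with* (3.4) *satisfy* (3.1) *with $q_\eta$ in place of $q$.*

*Proof.* The right-hand side of (3.2) gains the term $M^{-1}(Mz^{(k)}-f^{(k)})$, whose norm is at most $\eta\nu\|f^{(k)}\|$. From $f^{(k)}=(y^{(k)}-|x^*|)-\mathcal A(x^{(k)}-x^*)$ we get $\|f^{(k)}\|\leqslant(\theta+\|\mathcal A\|)\max\{e_k,e_{k-1}\}$. Hence $e_{k+1}\leqslant q_\eta\max\{e_k,e_{k-1}\}$, and the induction is unchanged. $\square$

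## 4. Examples showing sharpness

The simple estimate (3.3) already gives every parameter for which $\nu$ and $\omega$ alone can guarantee convergence.

**Proposition 4.1.** *Let $\nu>0$ and $\omega\geqslant0$ satisfy $\nu+\omega<1$, and let $\tau\notin\mathcal I$. There is a uniquely solvable AVE of order two, with $\mathcal A=M-N$ symmetric positive definite, $\|M^{-1}\|=\nu$ and $\|M^{-1}N\|=\omega$, for which* (1.2) *does not converge from $x^{(0)}=0$.*

*Proof.* Since $\tau\notin\mathcal I$, the number $c=(1-\omega)/(1-2\tau)$ is defined and satisfies $0<|c|\leqslant\nu$. Let $s$ be its sign, and take

$$M=\operatorname{diag}(1/|c|,\,1/\nu),\qquad N=-\omega M,\qquad x^*=(s,0)^\top,\qquad b=\mathcal Ax^*-|x^*|.$$

Then $\mathcal A=(1+\omega)M$ is symmetric positive definite, the two norms are as required, and $x^*$ is the only solution by Proposition 2.1. Put

$$\mu=c(1-\tau)=\tfrac12(1-\omega+c).$$

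We have $c\tau-\omega=\mu-1$, and $0<\mu<1$ because $|c|<1-\omega$.

Let $d_k$ be the first component of $x^{(k)}-x^*$, so that $d_{-1}=d_0=-s$. For $|d|\leqslant1$ we have $|s+d|-|s|=sd$. Thus, whenever $d_k,d_{k-1}\in[-1,1]$, the identity (3.2), which is valid for every $\tau$, gives

$$d_{k+1}=-(1-\mu)d_k+\mu d_{k-1}.$$

This again lies in $[-1,1]$, so the recurrence holds for all $k\geqslant0$. Rewriting it as $d_{k+1}-\mu d_k=-(d_k-\mu d_{k-1})$, we obtain

$$d_k-\mu d_{k-1}=(-1)^{k+1}(1-\mu)s.$$

The right-hand side has no limit, so neither does $d_k$. $\square$

The proposition concerns the worst case. For a particular AVE, the iteration may still converge for some $\tau\notin\mathcal I$.

## 5. Conclusions and future works

The hypotheses of the convergence theorem of Mollahasani and Beik amount to the single inequality $\omega+\nu(|\tau|+|1-\tau|)<1$. Its left-hand side is a contraction constant for the iteration written in two-step form, and this proves the theorem without spectral analysis. The resulting interval is the largest one determined by $\nu$ and $\omega$.

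We have not addressed the best choice of $\tau$ for a given matrix. Moreover, the tolerance required in Proposition 3.3 is small when $\nu\|\mathcal A\|$ is large, so explaining the success of the loose inner tolerances reported in [5] calls for a finer analysis.

## References

[1] *L. B. Ćirić, S. B. Prešić*: On Prešić type generalization of the Banach contraction mapping principle. Acta Math. Univ. Comenianae *76* (2007), 143–147.

[2] *X. Li, C. Chen, D. Han*: A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations. arXiv:2312.10891.

[3] *J. Liu, T. Luo, C. Chen, D. Han*: SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters. arXiv:2412.12608.

[4] *O. L. Mangasarian, R. R. Meyer*: Absolute value equations. Linear Algebra Appl. *419* (2006), 359–367.

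[5] *S. Mollahasani, F. P. A. Beik*: Absolute value equations with tensor product structure: Unique solvability and numerical solution. Appl. Math. *67* (2022), 657–674.

[6] *S. B. Prešić*: Sur la convergence des suites. C. R. Acad. Sci. Paris *260* (1965), 3828–3830.

[7] *J. Rohn, V. Hooshyarbakhsh, R. Farhadsefat*: An iterative method for solving absolute value equations and sufficient conditions for unique solvability. Optim. Lett. *8* (2014), 35–44.

[8] *N. N. Shams, A. Fakharzadeh Jahromi, F. P. A. Beik*: Iterative schemes induced by block splittings for solving absolute value equations. Filomat *34* (2020), 4171–4188.

[9] *D. M. Young*: Iterative Solution of Large Linear Systems. Academic Press, New York, 1971.
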